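\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{\LARGE Spatial Reuse versus Coding in Single-Hop Device-to-Device Caching: An Instance-by-Instance Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches in wireless devices can be exploited by activating many short device-to-device (D2D) links at once, or by sending coded messages that serve many users at once. The two gains are known to have the same order in symmetric networks. We compare them for arbitrary cache contents and arbitrary positions of $n$ users in the plane. We use the SINR model with power control, a path loss exponent above $2$, and no D2D relaying.

Our main result concerns uncoded caches and requests for distinct files. If any combination of base station broadcast, coded D2D multicast and spatial reuse serves the requests in time $T$, then uncoded unicast delivery from the same caches and base station has mean delay $O(T)$. Coding therefore raises the throughput by at most a constant factor on every such instance. If the caches are coded and each user requests one distinct file, slightly larger uncoded caches serve all but any fixed fraction of the users in time $O(T)$. When requests may repeat, uncoded multicast completes every index coding instance within a factor $O(\log^* n)$ of the acyclic lower bound. With slightly larger caches, its mean delay is also within $O(\log^* n)$ of the duration of any broadcast scheme with coded caches.
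\end{abstract}

\section{Introduction}

On-demand video accounts for much of the load on wireless networks, and the same titles are requested many times. Storage in the devices can absorb part of this load in two ways. Golrezaei, Dimakis and Molisch \cite{GDM} let devices cache whole files and pass them to their neighbors over device-to-device (D2D) links. They studied how the number of simultaneous links scales for randomly placed users with Zipf requests. Here the gain comes from \emph{spatial reuse}. In coded caching \cite{MAN} and index coding \cite{BBJK}, a base station (BS) broadcasts combinations from which different users extract different files. Here the gain comes from \emph{coded multicasting}, and it can be as large as the number of users.

A designer needs to know how much is lost by choosing the simple architecture of \cite{GDM}. The closest earlier answer is due to Ji, Caire and Molisch \cite{JCM1,JCM2}. For $m$ files and caches of size $M$, they found that each mechanism gives a throughput of order $M/m$ per user, and that combining them does not improve this order. Their comparison assumes a grid of users, equal caches and a common transmission range, and the converse for coding is for worst-case requests. Later work treats uncoded delivery in the physical model \cite{LMJ}, and coded D2D delivery without spatial reuse \cite{YWSC,IZY}. Niesen, Shah and Wornell \cite{NSW} allow arbitrary uncoded caches, but study multihop networks with random positions and large path loss, up to a factor $n^{o(1)}$.

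The single-hop comparisons evaluate both architectures and observe that the answers agree. That method does not extend to general caches and requests, for which even the optimal index coding rate is unknown. It leaves open whether coding wins by a large factor when users are clustered, caches are unequal, or requests have structure.

In this paper we convert coded schemes directly into uncoded ones, without evaluating either. We assume the signal-to-interference-plus-noise ratio (SINR) model with power control and no D2D relaying. The results hold for every layout in the plane and use no popularity model. For uncoded caches and distinct requests, we show that the throughput gain of coding is bounded by a constant. For coded caches and one distinct request per user, the same holds if we enlarge the caches slightly and leave a small fraction of users unserved. Against coded broadcast from the BS we also allow repeated requests. The loss is then $O(\log^*n)$, in completion time for uncoded caches, and in mean delay, with the same enlargement, for coded caches. We know of no earlier comparison of this kind for arbitrary layouts.

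Our scheduling lemmas adapt results of Kesselheim \cite{Kes}, Halld\'orsson and Mitra \cite{HM}, and Halld\'orsson and Tonoyan \cite{HT}. The new step is to show that a fast code forces the existence of uncoded links that these methods can schedule.

Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} states the four theorems, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\section{Model and Setup}\label{sec:model}

There are $n\ge2$ users at distinct points of the cell $[0,1)^2$. We call their positions the \emph{layout} and identify each user with its position. The library consists of independent files $W_1,\dots,W_m$, each uniform on $F$ bits. A file may be a video, a segment or a packet, so schemes that split videos into pieces are included.

The cache $Z_u$ of user $u$ is any function of the library with $H(Z_u)\le M_uF$. It is \emph{uncoded} if it consists of a set $C_u$ of whole files. We write $Z_S$ and $W_B$ for the caches of a set $S$ of users and the files in a set $B$.

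User $u$ wants a set $D_u$ of files, and each pair $(u,f)$ with $f\in D_u$ is a \emph{request}. A request for a file in the user's own uncoded cache is served at time zero. When uncoded caches are given, we therefore assume $D_u\cap C_u=\emptyset$. The requests are \emph{distinct} if the sets $D_u$ are disjoint. This is the asynchronous setting of \cite{JCM2}, in which viewers of the same video need different segments.

Time is divided into slots of $F$ ticks. In each tick the BS broadcasts one bit to all users on its own band. In the D2D band, each active user $v$ sends one bit with a power $P_v$ of its choice. An inactive user $u$ receives that bit if and only if
\begin{equation}\label{sinr}
P_v|v-u|^{-\alpha}\ge\beta\Big(N_0+\sum_{w\ne v}P_w|w-u|^{-\alpha}\Big),
\end{equation}
where the sum is over active users, $\alpha>2$, $\beta\ge1$ and $N_0>0$. This is the physical model of \cite{GK}. A user receives at most one D2D bit per tick.\footnote{All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\alpha$ and $\beta$. Logarithms are binary, and $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$.}

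In a \emph{coded scheme}, the bits $Y_0$ sent by the BS are any function of the library. The bits sent by a user are any function of its cache and of the BS bits heard so far. Bits received over D2D links are not relayed. The schedule and the powers may depend on everything except the contents of the files. The scheme lasts $T\ge1$ slots, after which every user decodes its files exactly from its cache and the bits it received. A \emph{broadcast scheme} is a coded scheme in which only the BS transmits. Index codes and shared-link coded caching schemes are of this kind.

In a \emph{plain scheme} the caches are uncoded. In each slot, every active user sends one whole file from its cache, and the BS sends one whole file. The scheme is \emph{unicast} if every D2D transmission has one intended receiver. A plain unicast scheme is the architecture of \cite{GDM} with power control. We write $L$ for the largest number of requests that unicast D2D links can serve in a single slot.

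\section{Analysis}\label{sec:analysis}

\subsection{Coding combined with spatial reuse}

Our main result compares plain unicast delivery with all coded schemes that use the same caches.

\begin{theorem}\label{t1}
Fix any layout, any uncoded caches and $N$ distinct requests. Suppose that a coded scheme serves them in $T$ slots.
\begin{itemize}
\item[i)] \textbf{Upper bound:} Its throughput satisfies $N/T=O(L+1)$.
\item[ii)] \textbf{Achievability:} There is a plain unicast scheme with the same caches that, for every integer $t\ge1$, leaves at most $2^{-t}N$ requests unserved after $O(tT)$ slots. In particular, the mean delay of a request is $O(T)$.
\end{itemize}
\end{theorem}

The number of simultaneous uncoded links, which is the quantity studied in \cite{GDM}, thus limits coded throughput as well. A coded scheme cannot avoid the bound by serving only a favorable subset of the requests, since the theorem applies to that subset.

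The idea is that a suitable cluster of users can hear only $O(T)$ files' worth of data from outside. If the cluster has many more than $T$ requests and decodes them all, most of the requested files must already be stored inside it.

Coded caches need not contain any whole file, so in that case we must also replace the placement.

\begin{theorem}\label{t2}
Fix any layout, any caches of sizes $M_u$, and numbers $T\ge1$, $0<\delta\le1$ and $0<\epsilon\le1/2$. There are uncoded caches of at most $\lceil(1+\delta)M_u\rceil$ files with the following property. Suppose that every user requests one file, the requests are distinct, and a coded scheme with the original caches serves them in $T$ slots. Then a plain unicast scheme with the new caches serves all but $\epsilon n$ users in $O(T/(\delta\epsilon^4))$ slots.
\end{theorem}

The new caches are chosen before the requests are known. Both theorems are proved in Appendix~\ref{a1}.

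\subsection{Coded broadcast and repeated requests}

We now allow several users to want the same file. For uncoded caches, let $C(S)$ and $D(S)$ be the sets of files cached and wanted by the users in $S$. Define the cut-set number and the acyclic number by
\begin{align*}
\Gamma&=\max_S|D(S)\setminus C(S)|,\\
A&=\max_{u_1,\dots,u_n}\Big|\bigcup_{j=1}^n\big(D_{u_j}\setminus C(\{u_1,\dots,u_j\})\big)\Big|,
\end{align*}
where the second maximum is over orderings of the users. Listing $S$ first shows that $\Gamma\le A$.

\begin{theorem}\label{t3}
Fix any uncoded caches and any requests.
\begin{itemize}
\item[i)] \textbf{Lower bounds:} Every broadcast scheme needs at least $A$ slots. There is a layout in which every coded scheme needs $\Omega(\Gamma)$ slots.
\item[ii)] \textbf{Achievability:} In every layout, a plain scheme with the same caches serves all requests in
\[O\big(\min\{A,\ \Gamma\log n\}\cdot\log^*n\big)\]
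slots.
\end{itemize}
\end{theorem}

The first statement in i) is the known acyclic bound \cite{BBJK}. By ii), uncoded delivery is never slower than the best index code by more than a factor $O(\log^*n)$. The proof is in Appendix~\ref{a2}.

Uncoded delivery can also be much faster. Suppose that user $j$ caches files $1,\dots,j-1$ and wants file $j$. Then $A=n$ and $\Gamma=1$. Every index code needs $n$ slots, while $O(\log n\log^*n)$ plain slots suffice in every layout. Even for symmetric side information, where $A=\Gamma$, the best index code can be longer than $A$ by a factor $\Omega(n^{0.138})$ \cite{BKL}.

Our last result covers every shared-link coded caching scheme, linear or not.

\begin{theorem}\label{t4}
Fix any layout, any caches of sizes $M_u$, and $0<\delta\le1$. There are uncoded caches of at most $\lceil(1+\delta)M_u\rceil$ files with the following property. Whenever a broadcast scheme with the original caches serves a set of requests in $T$ slots, a plain scheme with the new caches serves them all. The completion times of the users have mean $O(\delta^{-1}T\log^*n)$ and maximum $O(\delta^{-1}T\log n\log^*n)$.
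\end{theorem}

One placement works for all requests and all $T$. The guarantee can therefore be averaged over any request distribution, however correlated or user-dependent. The proof is in Appendix~\ref{a3}.

\section{Discussion and Conclusions}\label{sec:discussion}

The equal scaling of the two architectures in symmetric networks has a general cause. Coding helps only when receivers store each other's files, and in the plane those receivers can then serve each other over links that interfere little. The plain schemes are not expensive in power. By Lemma~\ref{power}, all devices together spend at most a constant times what one transmitter needs to reach across the cell.

The model matters in several ways. Relaying can improve the order of the throughput \cite{Jeon}, and our comparison excludes it. It also excludes cooperative beamforming, interference cancellation and rate adaptation. We use power control, whereas \cite{GDM} uses a protocol model with a common range. The placements in Theorems~\ref{t2} and~\ref{t4} are centralized and depend on the layout. Our constants are large, so coding may still be worthwhile in a network of given size.

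Some questions remain open. For the very last request, Theorem~\ref{t1} gives only $O(T\log 2N)$ slots, and we do not know whether $O(T)$ is possible. We also do not know whether Theorem~\ref{t1} extends to repeated requests when plain multicast is allowed, or whether the factor $\log^*n$ in Theorem~\ref{t3} is necessary.

\appendices

\section{Proof of Theorems 1 and 2}\label{a1}

We group the requests into clusters whose size is proportional to $T$. We show that few bits enter the clusters, and deduce that few requested files are missing from them. We then schedule the links inside the clusters. Dyadic squares and sparse families are defined in Appendix~\ref{a4}.

For Theorem~\ref{t1} take $\delta=1$ and $\epsilon=1/2$. For Theorem~\ref{t2} put $N=n$. Let $b$ be the power of two in $[216/\epsilon,432/\epsilon)$, let $c_0=1+3^\alpha$, and set
\[k=\big\lceil114\,c_0b^2T/(\delta\epsilon)\big\rceil.\]
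Every user has fewer than $k$ requests. This is clear in Theorem~\ref{t2}. In Theorem~\ref{t1}, a user receives at most $2TF$ bits and its wanted files are independent of its cache, so it has at most $2T$ requests. We place each request at the position of its user.

\subsection{Building the clusters}

The construction combines a box decomposition \cite{Arya} with the choice of a lightly populated boundary, as in region growing \cite{LR}. Initially all requests are \emph{open}. While at least $k$ are open, perform the following step for $j=1,2,\dots$.

Let $Q_j$ be a smallest dyadic square with at least $k$ open requests. It exists because the cell contains all requests, while very small squares contain at most one user. Write its side as $bs_j$. Let $Q_j(h)$ be the half-open square obtained by moving each side of $Q_j$ outward by $hs_j$.

The square $Q_j(b)$ consists of $36$ dyadic squares smaller than $Q_j$, so it has fewer than $36k$ open requests. Hence there is an even $h_j\in[0,b-2]$ for which the frame $Q_j(h_j+2)\setminus Q_j(h_j)$ has at most $72k/b$ open requests. We \emph{discard} these, and let $G_j$ be the set of open requests in $Q_j(h_j)$. Both sets cease to be open. Finally, put $R_j=Q_j(h_j+1)$, and let the cluster $V_j$ consist of all users in
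\[R_j\setminus(R_1\cup\dots\cup R_{j-1}).\]

The clusters are disjoint and do not depend on which files are requested. If there are $J$ steps, the following facts hold.
\begin{itemize}
\item[(a)] We have $k\le|G_j|<36k$, so $J\le N/k$. At most $72N/b\le\epsilon N/3$ requests are discarded. Fewer than $k$ remain open at the end.
\item[(b)] The squares $Q_j$ are distinct, and $s_1\le s_2\le\cdots$. The region $R_j$ is a union of at most $9b^2$ dyadic squares of side $s_j$, which we call its \emph{tiles}. A dyadic square of side at most $s_j$ lies inside $R_j$ or is disjoint from it.
\item[(c)] A request in $G_j$ is at distance at least $s_j$ from the complement of $R_j$. For $i<j$ it lies outside $Q_i(h_i+2)$, so it is at distance at least $s_i$ from $R_i$. In particular, its user belongs to $V_j$.
\end{itemize}

\subsection{Bits entering the clusters}

Let $Y_j$ list the D2D bits that are sent from outside $V_j$ and received by some user with a request in $G_j$. Each bit is listed once. We claim that
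\begin{equation}\label{enter}
\sum_{j=1}^J|Y_j|\le18c_0b^2JTF.
\end{equation}
Fix a tick. We count the pairs $(j,v)$ such that transmitter $v$ contributes to $Y_j$.

If $v\notin R_j$, then by (c) it is received in a tile of $R_j$ from distance at least $s_j$. Lemma~\ref{cut} allows at most $c_0$ such transmitters per tile. This gives at most $9c_0b^2J$ pairs.

Otherwise $v$ lies in $R_j$ and in an earlier region. Let $i<j$ be the largest index with $v\in R_i$, and let $p$ be the tile of $R_i$ containing $v$. By (b), $j$ is the first index after $i$ with $p\subseteq R_j$. Thus $(i,p)$ determines $j$. By (c), $v$ is received at distance at least $s_i$, so Lemma~\ref{cut} allows at most $c_0$ choices of $v$ for each $(i,p)$. This again gives at most $9c_0b^2J$ pairs. Summing over the $TF$ ticks proves \eqref{enter}.

\subsection{Files missing from the clusters}

In Theorem~\ref{t1}, let $K_j=C(V_j)$. In Theorem~\ref{t2}, let $K_j$ be given by Lemma~\ref{closure} with $S=V_j$ and $U=\emptyset$. Then $|K_j|\le(1+\delta)\sum_{u\in V_j}M_u$, so we can store $K_j$ among the users of $V_j$. This defines the new caches.

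Let $B_j$ be the set of files requested in $G_j$ that are not in $K_j$. In both cases,
\[H(W_{B_j}\mid Z_{V_j})\ge\delta F|B_j|/2.\]
For uncoded caches this follows from the independence of the files, and for coded caches from \eqref{cl2}.

The bits sent by users of $V_j$ are functions of $(Z_{V_j},Y_0)$. Hence $(Z_{V_j},Y_0,Y_j)$ determines everything known to the users with requests in $G_j$, and so it determines $W_{B_j}$. Therefore
\[\delta F|B_j|/2\le TF+|Y_j|.\]
By \eqref{enter} and the choice of $k$,
\[\sum_j|B_j|\le\frac2\delta(1+18c_0b^2)\frac{TN}{k}\le\frac{\epsilon N}3.\]
Since the requests are distinct, this sum is the number of requests in the sets $G_j$ whose file is not in $K_j$.

\subsection{Scheduling the local links}

Each other request in $G_j$ is served by the user's own cache, or can be given a unicast link from a holder in $V_j$. We claim that the family of these links is $O(k\log b)$-sparse. Fix a disc of radius $t$. By (a), it suffices to show that only $O(\log b)$ clusters have a link of length at least $t$ with an endpoint in the disc.

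First consider such clusters with $s_j<t$. The diameter of $R_j$ is less than $5bs_j$, so $t/5<bs_j<bt$. This leaves $O(\log b)$ values for the side $bs_j$. For each value, the squares $Q_j$ are distinct and lie within distance $O(bs_j)$ of the center of the disc. There are $O(1)$ of them.

Next consider those with $s_j\ge t$. Cover the disc by $25$ dyadic squares of side in $(t/2,t]$. If one of these squares meets $R_j$, then by (b) it lies inside $R_j$, and so contains no user of a later cluster. There are thus at most $25$ such clusters. This proves the claim.

Now apply Lemma~\ref{schedule}(i) repeatedly to the links not yet served. After
\[O\big(k\log b\,\log(3/\epsilon)\big)=O\big(T/(\delta\epsilon^4)\big)\]
slots, at most $\epsilon N/3$ of them remain. Meanwhile the BS serves the requests that stayed open, in fewer than $k$ slots. The discarded, missing and unscheduled requests number at most $\epsilon N$ in total. This proves Theorem~\ref{t2}.

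\subsection{Serving the remaining requests}

For Theorem~\ref{t1}, we have served at least half of the requests in $O(T)$ slots without changing the caches. The coded scheme also serves the remaining requests in $T$ slots, so we may repeat the construction on them. This proves ii). In one of the first $O(T)$ slots, $\Omega(N/T)$ requests are served, and the BS serves at most one of them. This proves i).

\section{Proof of Theorem 3}\label{a2}

The lower bounds are decoding arguments. For achievability we arrange the users on the ring of Lemma~\ref{ring}, and choose transmissions so that few of them pass over any ring edge.

\subsection{Lower bounds}

Fix an ordering that attains $A$, and put $U_j=D_{u_j}\setminus C(\{u_1,\dots,u_j\})$ and $U=\bigcup_jU_j$. Give an observer $Y_0$ and all files outside $U$. Since $C_{u_j}\cap U\subseteq\bigcup_{i<j}U_i$, the observer can imitate $u_1,u_2,\dots$ in turn and recover $W_U$. A broadcast scheme therefore has $TF\ge AF$.

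Next let $S$ attain $\Gamma$. Place $S$ in $[0,1/4)^2$ and all other users in $[3/4,1)^2$. By Lemma~\ref{cut}, at most $c_0TF$ D2D bits from outside are received in $S$. Together with $Y_0$ and $Z_S$, they determine $\Gamma$ files that are independent of $Z_S$. Hence $\Gamma\le(1+c_0)T$.

\subsection{Reaching the acyclic number}

The BS sends the wanted files that nobody caches. There are at most $\Gamma$ of them. For every other file, assign each user who wants it to the nearest preceding holder on the ring. Each holder sends the file once to all users assigned to it. The arc of this transmission runs forward from the holder to the last of these users. Arcs of the same file share no edge.

Fix a ring edge, and list the users as $u_1,\dots,u_n$, starting just after that edge. Suppose that an arc of file $f$ uses the edge and ends at $u_j$. Then $u_j$ wants $f$, and none of $u_1,\dots,u_j$ caches it. By the definition of $A$, at most $A$ arcs use the edge. Lemmas~\ref{ring} and~\ref{schedule}(ii) give a schedule of $O(A\log^*n)$ slots.

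\subsection{Reaching the cut-set number}

Cut the ring into a list, and bisect it recursively, as evenly as possible, down to single users. We call the resulting sets \emph{blocks}. The whole list is the root, and $S^+$ denotes the parent of any other block $S$. The depth is at most $\lceil\log n\rceil$, and $|S^+|\le3|S|$.

For each nonroot block $S$ and each file in $(D(S)\setminus C(S))\cap C(S^+)$, let a holder in $S^+$ send the file to the users of $S$ who want it. Use $S^+$ as the arc. Together with the BS, these transmissions serve all requests. Each block creates at most $\Gamma$ of them, so an edge lies in at most $2\Gamma\lceil\log n\rceil$ arcs. The same two lemmas finish the proof.

\section{Proof of Theorem 4}\label{a3}

We use the blocks of Appendix~\ref{a2}. Each block will store the files that its original caches largely determine. One telescoping sum bounds the storage, and a second bounds the traffic. Entropy bounds that combine several cache group sizes also appear in multi-level coded caching \cite{HKD}.

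\subsection{Placement}

Work upward from the single users. Let $U(S)$ be the union of the sets $K(S')$ over the children $S'$ of $S$, with $U(S)=\emptyset$ for a single user. Let $K(S)\supseteq U(S)$ be given by Lemma~\ref{closure}, and put $\phi(S)=H(Z_S\mid W_{K(S)})/F$.

The quantity $H(Z_S\mid W_{U(S)})/F$ is at most $M_u$ if $S=\{u\}$. Otherwise it is at most the sum of $\phi$ over the children of $S$. Induction with \eqref{cl1} therefore gives
\[\sum_{S'\subseteq S}|K(S')\setminus U(S')|\le(1+\delta)\Big(\sum_{u\in S}M_u-\phi(S)\Big),\]
where the left sum is over blocks. So when we reach $S$, its users still have room for $K(S)\setminus U(S)$, and we store these files there. In the end every block $S$ holds all of $K(S)$.

\subsection{Traffic along a chain of blocks}

Fix the requests and the broadcast $Y_0$. Put
\[B(S)=(D(S)\setminus K(S))\cap K(S^+),\]
where $K(S^+)$ is the whole library if $S$ is the root. If $u$ wants $f$, then either $f\in K(\{u\})$, or $f\in B(S)$ for some block $S\ni u$.

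Let $S_0\subset\dots\subset S_r$ be the blocks containing $u$. Put $e_j=H(Y_0\mid Z_{S_j},W_{K(S_j)})$ and $e_{r+1}=0$. The files in $B(S_j)$ are determined by $(Y_0,Z_{S_j})$, so
\begin{align*}
e_j={}&H(W_{B(S_j)}\mid Z_{S_j},W_{K(S_j)})\\
&+H(Y_0\mid Z_{S_j},W_{K(S_j)\cup B(S_j)})\\
\ge{}&\delta F|B(S_j)|/2+e_{j+1}.
\end{align*}
Here we used \eqref{cl2} and $K(S_j)\cup B(S_j)\subseteq K(S_j^+)$. Since $e_0\le TF$, every user $u$ satisfies
\begin{equation}\label{chain}
\sum_{S\ni u}|B(S)|\le2T/\delta.
\end{equation}

\subsection{Delivery}

The BS sends the set $B(S)$ of the root, in at most $2T/\delta$ slots. For every other block $S$ and every $f\in B(S)$, a holder in $S^+$ sends $f$ to the users of $S$ who want it and do not cache it. Its arc is $S^+$.

Define $\Phi(u)=\sum_{S:\,u\in S^+}|B(S)|$, summing over nonroot blocks. By \eqref{chain}, $\Phi(u)\le4\delta^{-1}T\lceil\log n\rceil$, and
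\[\sum_u\Phi(u)\le3\sum_S|S|\,|B(S)|\le6nT/\delta.\]

In phase $i=0,1,\dots$ we perform all transmissions that have a receiver $u$ with $\Phi(u)\le2^i$. Consider those whose arcs contain a given edge. These arcs are nested blocks. Take a transmission with the smallest arc, and one of its receivers $u$ with $\Phi(u)\le2^i$. All the arcs contain $u$, so there are at most $\Phi(u)\le2^i$ such transmissions.

By Lemmas~\ref{ring} and~\ref{schedule}(ii), phase $i$ takes $O(2^i\log^*n)$ slots. User $u$ therefore finishes within $O((T/\delta+\Phi(u))\log^*n)$ slots. The two bounds on $\Phi$ give the theorem.

\section{Some preliminary lemmas}\label{a4}

A \emph{dyadic square} is a set $[is,(i+1)s)\times[js,(j+1)s)$, where $i,j$ are integers and $s$ is an integer power of two.

A \emph{transmission} $\tau$ has a transmitter $v_\tau$ and a nonempty set of intended receivers. Together they form its \emph{support} $X_\tau$. Its \emph{length} $\ell_\tau$ is the largest distance from $v_\tau$ to a receiver. A family of transmissions is \emph{feasible} if the supports are disjoint and some powers satisfy \eqref{sinr} at every intended receiver. It is \emph{$q$-sparse} if, for every $t>0$, every closed disc of radius $t$ meets the supports of at most $q$ transmissions of length at least $t$.

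\begin{lemma}\label{cut}
Fix a tick and a square of side $s$, and let $c_0=1+3^\alpha$. At most $c_0$ transmitters are received in the square from distance at least $s$. At most $c_0$ transmitters in the square are received at distance at least $s$.
\end{lemma}
\begin{IEEEproof}
Take $r$ such transmitters $v_j$, each with a corresponding receiver $u_j$. In the first case $|v_j-u_i|\le3|v_j-u_j|$ for all $i,j$, and we choose $i$ to minimize $P_{v_i}|v_i-u_i|^{-\alpha}$. In the second case $|v_j-u_i|\le3|v_i-u_i|$, and we choose $i$ to minimize $P_{v_i}$. In both cases the interference at $u_i$ is at least $(r-1)3^{-\alpha}$ times its signal. Since $\beta\ge1$, we get $r\le c_0$.
\end{IEEEproof}

The next lemma is a Shannon entropy version of the device of fixing coordinates to restore density \cite{GLMWZ}.

\begin{lemma}\label{closure}
Let $0<\delta\le1$. For any set $S$ of users and any set $U$ of files, there is a set $K\supseteq U$ such that
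\begin{equation}\label{cl1}
\frac{F|K\setminus U|}{1+\delta}\le H(Z_S\mid W_U)-H(Z_S\mid W_K),
\end{equation}
and, for every set $B$ of files disjoint from $K$,
\begin{equation}\label{cl2}
H(W_B\mid Z_S,W_K)\ge\delta F|B|/2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $K\supseteq U$ to minimize $H(Z_S\mid W_K)+F|K|/(1+\delta)$. Comparison with $U$ gives \eqref{cl1}. Comparison with $K\cup B$ gives $I(W_B;Z_S\mid W_K)\le F|B|/(1+\delta)$. Subtracting this from $H(W_B\mid W_K)=F|B|$ gives \eqref{cl2}.
\end{IEEEproof}

From now on, order transmissions from longest to shortest, breaking ties arbitrarily. Write $\sigma\succ\tau$ if $\sigma$ comes later than $\tau$. The next lemma extends Kesselheim's criterion and power assignment \cite{Kes} to several receivers.

\begin{lemma}\label{power}
There is a constant $0<\eta<1$ such that a family is feasible, with total power $O(N_0)$, whenever
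\begin{equation}\label{crit}
\sum_{\sigma\succ\tau}\Big(\frac{\ell_\sigma}{|v_\sigma-x|}\Big)^\alpha\le\eta
\quad\text{for all $\tau$ and all $x\in X_\tau$.}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $g(x,y)=|x-y|^{-\alpha}$ and $\mu=2^{\alpha+2}\beta$. Define $\eta$ by $2^{\alpha+1}\mu\eta=1/(8\beta)$. By \eqref{crit}, $|v_\sigma-x|\ge2\ell_\sigma$ whenever $x$ is in an earlier support, so the supports are disjoint. Assign the powers in order by
\[P_\sigma=\mu\ell_\sigma^\alpha\Big(N_0+\sum_{\rho\prec\sigma}P_\rho\,g(v_\rho,v_\sigma)\Big).\]

Fix a receiver $u$ of $\tau$. Let $E_0$ be its signal power, and let $E_-$ and $E_+$ be the interference from earlier and later transmissions. For $\rho\prec\tau$ we have $|v_\rho-u|\ge|v_\rho-v_\tau|/2$. Hence
\[E_0\ge P_\tau\ell_\tau^{-\alpha}\ge4\beta(N_0+E_-).\]

One of $|x-z|$ and $|z-y|$ is at least $|x-y|/2$, so
\[g(x,z)g(z,y)\le2^\alpha g(x,y)\big(g(x,z)+g(z,y)\big).\]
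Using \eqref{crit} at $v_\rho$ and at $u$, we obtain for every $\rho$
\[\sum_{\sigma\succ\rho,\ \sigma\succ\tau}\ell_\sigma^\alpha\,g(v_\rho,v_\sigma)g(v_\sigma,u)\le2^{\alpha+1}\eta\,g(v_\rho,u).\]
Substituting the powers into $E_+=\sum_{\sigma\succ\tau}P_\sigma g(v_\sigma,u)$ now gives
\[E_+\le\mu\eta N_0+\frac{E_-+E_0+E_+}{8\beta}\le\frac{2E_0+E_+}{8\beta}.\]
Thus $E_+\le2E_0/(7\beta)$, and $N_0+E_-+E_+\le E_0/\beta$, as required.

The first transmission has power $O(N_0)$. At its farthest receiver, $E_+\le E_0=\mu N_0$. All distances are less than $\sqrt2$, so the other powers also sum to $O(N_0)$.
\end{IEEEproof}

Part (i) below follows the approach of \cite{Kes,HM}. Part (ii) adapts the conflict graphs of \cite{HT}. We cap their conflict radius, so that the bound depends on $n$ instead of the ratio of link lengths.

\begin{lemma}\label{schedule}
Let $\mathcal F$ be a $q$-sparse family, with $q\ge1$.
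\begin{itemize}
\item[(i)] If every transmission is unicast, $\mathcal F$ has a feasible subfamily of size $\Omega(|\mathcal F|/q)$.
\item[(ii)] In general, $\mathcal F$ can be partitioned into $O(q\log^*n)$ feasible subfamilies.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) For $\sigma\succ\tau$ put
\[w(\sigma,\tau)=\sum_{x\in X_\tau}\min\{1,(\ell_\sigma/|v_\sigma-x|)^\alpha\}.\]
For $i\ge0$, the disc of radius $2^i\ell_\sigma$ about $v_\sigma$ is covered by $O(4^i)$ discs of radius $\ell_\sigma$. It therefore meets $O(4^iq)$ earlier supports. Since $\alpha>2$ and $|X_\tau|=2$, we get $\sum_{\tau\prec\sigma}w(\sigma,\tau)\le cq$ for a constant $c\ge1$.

Sample each transmission independently with probability $p=\eta/(2cq)$. Delete a sampled $\tau$ if the sum of $w(\sigma,\tau)$ over sampled $\sigma\succ\tau$ exceeds $\eta$. The expected number of deletions is at most $p^2|\mathcal F|cq/\eta=p|\mathcal F|/2$. So some outcome leaves at least $p|\mathcal F|/2$ transmissions. They satisfy \eqref{crit} because $\eta<1$.

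(ii) Let $a\ge2$ be a large constant, and put $\psi(y)=a(\log2y)^{2/(\alpha-2)}$ for $y\ge1$. Say that $\sigma\succ\tau$ \emph{conflict} if
\[\operatorname{dist}(v_\sigma,X_\tau)\le\ell_\sigma\min\{an,\ \psi(\ell_\tau/\ell_\sigma)\}.\]

We first count the earlier transmissions that conflict with a fixed $\sigma$. Choose a constant $y^*$ beyond which $\psi(y)<y$ and $\psi(\psi(y))\le\log y$. Put $y_0=an$ and $y_{i+1}=\psi(y_i)$, stopping at the first term that is at most $y^*$. This sequence has $O(\log^*n)$ terms. We split the conflicting $\tau$ by the ratio $\ell_\tau/\ell_\sigma$, and use discs centered at $v_\sigma$.
\begin{itemize}
\item Those with ratio at least $y_0$ meet the disc of radius $y_0\ell_\sigma$. By sparsity there are at most $q$ of them.
\item Those with ratio in $[y_{i+1},y_i]$ meet the disc of radius $\psi(y_i)\ell_\sigma=y_{i+1}\ell_\sigma$. There are again at most $q$.
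\item Those with ratio at most $y^*$ meet a disc of radius $O(\ell_\sigma)$. There are $O(q)$.
\end{itemize}
Greedy coloring therefore splits $\mathcal F$ into $O(q\log^*n)$ classes without conflicts.

It remains to check \eqref{crit} in one class. Its supports are disjoint, so it has at most $n$ members. Fix $\tau$ and $x\in X_\tau$. The later $\sigma$ with $|v_\sigma-x|>an\ell_\sigma$ contribute at most $n(an)^{-\alpha}\le a^{-\alpha}$ in total. Every other later $\sigma$ has $|v_\sigma-x|>\ell_\sigma\psi(\ell_\tau/\ell_\sigma)$.

Among these, consider the ones with $\ell_\sigma\in(\lambda/2,\lambda]$, where $\lambda=2^{-j}\ell_\tau$ and $j\ge0$. Their transmitters are more than $d=a\lambda/2$ apart, and farther than $r=d(j+1)^{2/(\alpha-2)}$ from $x$. Comparing areas, $O(4^ir^2/d^2)$ of them lie within $2^{i+1}r$ of $x$. Their contribution is thus
\[O(\lambda^\alpha d^{-2}r^{2-\alpha})=O\big(a^{-\alpha}(j+1)^{-2}\big),\]
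with a constant independent of $a$. The sum over $j$ is $O(a^{-\alpha})$, so \eqref{crit} holds when $a$ is large enough.
\end{IEEEproof}

\begin{lemma}\label{ring}
The users can be arranged on a ring with the following property. Suppose that each transmission of a family is given an arc of the ring containing its support, and that every ring edge lies in at most $q$ of these arcs. Then the family is $162q$-sparse.
\end{lemma}
\begin{IEEEproof}
Order the users by a depth-first traversal of the dyadic subdivision of the cell, and close the list into a ring. The users of any dyadic square are then consecutive.

A disc of radius $t$ is covered by $81$ dyadic squares of side in $(t/4,t/2]$. If the support of a transmission of length at least $t$ meets one of these squares, it also has a point outside that square. Its arc must then use one of the two ring edges that leave the square. There are at most $2q$ such transmissions per square.
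\end{IEEEproof}

\begin{thebibliography}{19}
\bibitem{GDM} N. Golrezaei, A. G. Dimakis, and A. F. Molisch, ``Scaling behaviors of wireless device-to-device communications with distributed caching,'' arXiv:1208.1290, 2012.
\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{JCM1} M. Ji, G. Caire, and A. F. Molisch, ``The throughput-outage tradeoff of wireless one-hop caching networks,'' arXiv:1312.2637, 2013.
\bibitem{JCM2} M. Ji, G. Caire, and A. F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' arXiv:1405.5336, 2014.
\bibitem{LMJ} M.-C. Lee, A. F. Molisch, and M. Ji, ``Throughput-outage scaling behaviors for wireless single-hop D2D caching networks with physical model: Analysis and derivations,'' arXiv:2106.00300, 2021.
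\bibitem{YWSC} \c{C}. Yapar, K. Wan, R. F. Schaefer, and G. Caire, ``On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery,'' arXiv:1901.05921, 2019.
\bibitem{IZY} A. M. Ibrahim, A. A. Zewail, and A. Yener, ``Device-to-device coded caching with distinct cache sizes,'' arXiv:1903.08142, 2019.
\bibitem{NSW} U. Niesen, D. Shah, and G. W. Wornell, ``Caching in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 10, 2012.
\bibitem{Kes} T. Kesselheim, ``A constant-factor approximation for wireless capacity maximization with power control in the SINR model,'' in \emph{Proc. SODA}, 2011.
\bibitem{HM} M. M. Halld\'orsson and P. Mitra, ``Wireless connectivity and capacity,'' in \emph{Proc. SODA}, 2012.
\bibitem{HT} M. M. Halld\'orsson and T. Tonoyan, ``How well can graphs represent wireless interference?'' in \emph{Proc. STOC}, 2015, arXiv:1411.1263.
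\bibitem{GK} P. Gupta and P. R. Kumar, ``The capacity of wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 2, 2000.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. FOCS}, 2011, arXiv:1108.2489.
\bibitem{Jeon} S.-W. Jeon, S.-N. Hong, M. Ji, G. Caire, and A. F. Molisch, ``Wireless multihop device-to-device caching networks,'' arXiv:1511.02574, 2015.
\bibitem{Arya} S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu, ``An optimal algorithm for approximate nearest neighbor searching in fixed dimensions,'' \emph{J. ACM}, vol. 45, no. 6, 1998.
\bibitem{LR} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol. 46, no. 6, 1999.
\bibitem{HKD} J. Hachem, N. Karamchandani, and S. N. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 5, 2017.
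\bibitem{GLMWZ} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol. 45, no. 5, 2016.
\end{thebibliography}
\end{document}
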